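# Singularly Perturbed Stochastic Hybrid Systems with Linear Slow Dynamics: The Sharp Price of Eliminating the Fast State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard reduced model of a singularly perturbed stochastic hybrid system replaces the jump map by its union over all values of the fast state. The eliminated state can then react to a random input that the true fast state has not yet seen. We determine how much stability this can cost. We treat linear set-valued slow dynamics with jumps in a dwell-time window. The fast state is compact, autonomous and able to sweep its quasi-steady-state set, on which it affects only the jumps. For this class, stability in probability, uniformly in the small parameter, is equivalent to stability of a strictly causal reduced model. For every nondegenerate noise law, we obtain a formula for the largest ratio between the growth rates of the two reduced models, over all slow dimensions. If the jumps are affine in a fast state that sweeps a convex domain, the ratio for a fair coin is $3.2099\ldots$, whatever the domain. For finitely valued noise with $H$ bits of entropy it is at most $2^{H+\min\{H,1\}}$, and this exponent is asymptotically sharp for small and for large $H$.

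*Keywords:* Stochastic hybrid systems, Singular perturbations, Causality, Foster functions.

## 1. Introduction

Singular perturbation theory predicts the behavior of a two-time-scale system from a reduced model without fast states (Saberi and Khalil, 1984; Kokotović et al., 1986). In a hybrid system, the fast state $z$ must also be removed from the jump map. The usual device is to let the slow state jump to any value that some admissible $z$ could produce (Sanfelice and Teel, 2011; Wang et al., 2012).

Poveda (2023) carried this construction over to singularly perturbed stochastic hybrid dynamical systems (SP-SHDS), whose jumps are driven by a random input $v$. The reduced jump map is
$$\tilde G(x,v)=\{s:(s,l)\in G(x,z,v),\ z\in D_z\}.\tag{1}$$
Foster inequalities for (1) enter Theorems 2 and 4 of that paper, which certify uniform global asymptotic stability in probability (UGASp) and uniform global recurrence (UGR). The extended treatment of Poveda and Abdelgalil (2025) uses the same map. These results are sufficient conditions, and we know of no converse to them.

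Randomness gives (1) a feature with no deterministic counterpart. In the original system, $z$ is fixed before $v$ is drawn, whereas a selection from $\tilde G(x,v)$ chooses $z$ afterwards. The distinction between such strictly causal and causal inputs is known from robustness theory (Grammatico et al., 2013). Here the reduction itself turns one into the other. We therefore ask: *if the original system is stable, how unstable can its reduced model be?*

We answer this for the class of Section 3, in which an autonomous fast state sweeps a compact set and modulates the jumps of a linear inclusion. First, we identify the growth rate that decides stability uniformly in the small parameter. Second, and mainly, we show that (1) inflates this rate by at most an explicit factor $e^\Gamma$, independent of the slow dimension, and that $e^\Gamma$ is optimal for each nondegenerate noise law. Third, we evaluate or bound $\Gamma$ for jumps that are polynomial in $z$.

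The comparison is a prophet inequality in the spirit of Krengel and Sucheston (1977). Two bodies of work are closest to it.

- For a scalar slow state, the problem amounts to comparing a product of sup norms with the sup norm of the product. See Kneser (1934), Mahler (1960), Borwein (1994) and Pritsker (2001) for one variable, and Benítez et al. (1998) and Carando et al. (2015) for several. Our constants for the interval, the circle and two-valued noise already occur there, as does the method of integrating $\log|h|$ against a suitable measure. We show that they govern adaptively chosen products of noncommuting matrices of any size. For a given noise law, scalar systems need not be extremal.
- For nonnegative growth factors, information about the next outcome is worth at most its entropy (Kelly, 1956; Barron and Cover, 1988; Rivoire and Leibler, 2011). With signs this bound fails. For affine jumps on a convex domain, we show that it is replaced by the smaller of twice the entropy and the entropy plus one bit.

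## 2. Preliminaries

### 2.1 Notation and Two Logarithmic Integrals

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mathcal M}$ for the distance to $\mathcal M$, $\mathbb B$ for the closed unit ball, and $\mathcal P(\mathcal M)$ for the Borel probability measures on $\mathcal M$. Logarithms are natural. The letter $K$ denotes constants that may change from line to line.

Let $\theta$ be uniform on $[0,\pi]$ and $Y:=2+2\cos\theta$. Write $a\in\mathbb C$ as $a=2+w+w^{-1}$ with $|w|\ge1$. The expansion
$$\log|a-Y|=\log|w|-2\sum_{k\ge1}k^{-1}\operatorname{Re}(w^{-k})\cos k\theta$$
holds in $L^2$. It gives the classical arcsine and Marchenko–Pastur potentials (see Saff and Totik, 1997):
$$\mathbb E\log|a-Y|=\log|w|\ge0,\quad\text{with equality for }a\in[0,4],\tag{2}$$
$$\mathbb E\big[(1-\cos\theta)\log|a-Y|\big]=\log|w|+\operatorname{Re}w^{-1}\le \tfrac a2-1\quad(a\ge0).\tag{3}$$
The inequality in (3) is an equality on $[0,4]$. For $a>4$ it reads $2\log w\le w-w^{-1}$. A special case of (2) is
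$$\mathbb E\log(s+Y)=2\log\frac{\sqrt s+\sqrt{s+4}}2\quad(s\ge0).\tag{4}$$

### 2.2 Random Solutions, Stability and Recurrence

We use the framework of Teel (2013). The $j$th jump is driven by $v_j$, where $v_1,v_2,\ldots$ are i.i.d. in $\mathbb R^{n_v}$ with law $\mu$. Let $\mathcal F_j$ be generated by $v_1,\ldots,v_j$. A random solution satisfies the flow and jump inclusions pathwise, and the part of its graph with jump counter at most $j$ is $\mathcal F_j$-measurable.

A compact set is *UGASp* if the following hold for every $\eta>0$.

- (C1) For each $R>0$ there is $\delta>0$ such that every maximal solution starting within $\delta$ of the set stays at distance less than $R$ with probability at least $1-\eta$.
- (C2) For each $\delta>0$ there is $R>0$ with the same property.
- (C3) For all $\delta,R>0$ there is $T$ such that the same property holds over hybrid times $t+j\ge T$.

A bounded open set is *UGR* if there are no finite escape times and, for all $R,\eta>0$, there is $T$ with the following property. Every maximal solution from $R\mathbb B$ stops or hits the set by hybrid time $T$ with probability at least $1-\eta$.

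For a system with a parameter $\varepsilon$, either property is *$\varepsilon$-uniform* if it holds on some interval $(0,\varepsilon^*)$ with the set and all constants independent of $\varepsilon$. This is the kind of conclusion given by a Foster function whose bounds and decrease do not depend on $\varepsilon$.

## 3. A Class of Singularly Perturbed SHDS with Linear Slow Dynamics

The slow state is $x=(\xi,\tau)$, where $\xi\in\mathbb R^n$ and $\tau$ is a timer. The fast state lies in a compact set $C_z=D_z=Z\subset\mathbb R^{n_2}$. Given $0<T_1<T_2$ and $b\ge0$, consider
$$
\begin{aligned}
&\tau\in[0,T_2]:&&\dot\xi\in(\mathbf A+B(z))\xi+b\mathbb B,&&\dot\tau=1,&&\varepsilon\dot z\in F_z(z),\\
&\tau\in[T_1,T_2]:&&\xi^+\in J(z,v)\xi+b\mathbb B,&&\tau^+=0,&&z^+=z.
\end{aligned}\tag{5}
$$
Here $\mathbf A$ is a nonempty compact convex set of matrices and $B$ is continuous. The map $F_z$ is outer semicontinuous and bounded, with nonempty convex values on $Z$.

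The dependence of the jumps on $z$ is described by a finite-dimensional space $\mathcal H$ of continuous real functions on $Z$ that contains the constants. We require $J(z,v)=\sum_kh_k(z)J_k(v)$, a finite sum with $h_k\in\mathcal H$ and bounded Borel matrices $J_k(v)$.

### 3.1 Boundary Layer Dynamics

The boundary layer is $\dot z\in F_z(z)$, $z\in Z$. The next two assumptions hold throughout.

**Assumption 1.** A nonempty compact set $\mathcal M\subset Z$ is uniformly globally asymptotically stable for the boundary layer, and $B=0$ on $\mathcal M$. □

**Assumption 2.** For each $\delta>0$ there are $S>0$ and a complete boundary layer solution in $\mathcal M$ that comes within $\delta$ of every point of $\mathcal M$ during every time interval of length $S$. □

Assumption 2 holds on a periodic orbit, and on a torus filled by a quasi-periodic dither. Both assumptions hold if $\mathcal M=Z$ is convex, $F_z=\mathbb B$ and $B=0$, which models a parameter with rate bound $1/\varepsilon$. The condition on $B$ excludes the separate, deterministic loss caused by convexifying the flows instead of averaging them.

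### 3.2 Reduced Stochastic Hybrid Dynamics

For (5), the reduced model of Poveda (2023) has the same timer and
$$\dot\xi\in\mathbf A\xi+b\mathbb B,\qquad \xi^+\in\{J(z,v)\xi:z\in Z\}+b\mathbb B.\tag{6}$$

**Example 1.** Let $n=1$, $b=0$, $\dot\xi=0$ and $\mathcal M=Z=[-1,1]$. Let $v=\pm1$ be a fair coin and $J=a(z+v)$ with $1/2<a<1$. Since $\mathbb E|z+v|=1$ for each $z\in Z$, every jump of (5) contracts $|\xi|$ by the factor $a$ in the mean, for every $\varepsilon$. In (6), the selection $z=v$ multiplies $|\xi|$ by $2a>1$ at every jump.

Let $\mathcal R$ be the set of transition matrices of $\dot\xi=A(t)\xi$, with measurable $A(t)\in\mathbf A$, over durations in $[T_1,T_2]$. This set is compact. Consider
$$\xi_j=J(\zeta_j,v_j)\Phi_j\xi_{j-1}.\tag{7}$$
A *strategy* is a sequence $(\Phi_j,\zeta_j)$ of finitely valued Borel functions of the inputs, where $\Phi_j\in\mathcal R$ depends on $v_1,\ldots,v_{j-1}$. It is

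- *strictly causal* if $\zeta_j\in\mathcal M$ depends on $v_1,\ldots,v_{j-1}$;
- *anticipating* if $\zeta_j\in Z$ depends on $v_1,\ldots,v_j$.

Define the strictly causal growth rate by
$$\varrho:=\inf_{N\ge1,\ 0<p\le1}\ \sup\big(\mathbb E|\xi_N|^p\big)^{1/(pN)},$$
with the supremum over $|\xi_0|=1$ and strictly causal strategies. Define $\tilde\varrho$ likewise with anticipating strategies. Multiplying $J$ by $a>0$ multiplies both rates by $a$. If $\mathcal M=Z$ and $\mu$ is a point mass, the rates coincide.

### 3.3 The Interconnection Constant

For $z\in Z$ and $\sigma\in\mathcal P(\mathcal M)$, let
$$c(z,\sigma):=\sup_{h\in\mathcal H,\ h(z)\ne0}\Big(\log|h(z)|-\int\log|h|\,d\sigma\Big)\in[0,\infty].$$
This is the largest logarithmic loss from sampling the fast state from $\sigma$ instead of placing it at $z$. Set
$$\Gamma:=\sup\ \inf_{\sigma\in\mathcal P(\mathcal M)}\ \sum_i\mu(E_i)\,c(z_i,\sigma).\tag{8}$$
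The supremum is over finite Borel partitions $\{E_i\}$ of $\mathbb R^{n_v}$ with $\mu(E_i)>0$, and over points $z_i\in Z$. Thus $\Gamma$ depends only on $(\mathcal H,\mathcal M,Z,\mu)$.

## 4. Main Results

### 4.1 Stability in Probability and Recurrence

Let $\mathcal A:=\{0\}\times[0,T_2]$ and $\tilde{\mathcal A}:=\mathcal A\times\mathcal M$. The first result shows that (7) with strictly causal strategies is the exact reduced model for stability.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(a) For $b=0$, the set $\tilde{\mathcal A}$ is $\varepsilon$-uniformly UGASp for (5) if and only if $\varrho<1$.

(b) For $b\ge0$, system (5) has an $\varepsilon$-uniformly UGR set if $\varrho<1$, and has none if $\varrho>1$.

(c) The same statements hold for (6), with $\mathcal A$ and $\tilde\varrho$ in place of $\tilde{\mathcal A}$ and $\varrho$. □

### 4.2 The Price of the Reduction

**Theorem 2.** Fix $(\mathcal H,\mathcal M,Z,\mu)$.

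(a) If $\Gamma<\infty$, then for all $n$, $\mathbf A$ and $J$,
$$\varrho\le\tilde\varrho\le e^{\Gamma}\varrho.$$

(b) Suppose that $\mu$ is not a point mass and $0<\gamma<\Gamma$. Take $\mathbf A=\{0\}$ and $B=0$. There are $n$ and $J$ such that $\varrho<1$ and $\tilde\varrho\ge e^\gamma$. Moreover, (6) has a complete nonzero solution along which every jump multiplies $|\xi|$ by exactly $e^\gamma$. □

Together, the two theorems give a sharp converse to the reduction principle.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and $\Gamma<\infty$.

(a) If $b=0$ and $\tilde{\mathcal A}$ is $\varepsilon$-uniformly UGASp for (5), then $\mathcal A$ is UGASp for (6) with $J$ replaced by $e^{-\gamma}J$, for every $\gamma\ge\Gamma$.

(b) If (5) has an $\varepsilon$-uniformly UGR set, then (6) with $J$ replaced by $e^{-\gamma}J$ has a UGR set, for every $\gamma>\Gamma$.

If $\mu$ is not a point mass, both implications have counterexamples for each $0\le\gamma<\Gamma$. □

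### 4.3 Jumps That Are Polynomial in the Fast State

Define
$$\Lambda(q):=2\int_0^q\log\cot\frac{\pi u}2\,du,\qquad \kappa:=\Lambda(\tfrac12)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.$$
The function $\Lambda$ is positive on $(0,1)$. The series is Catalan's constant, and $e^\kappa=3.2099\ldots$ is the constant of Borwein (1994). For a probability vector $q=(q_1,\ldots,q_m)$ and independent copies $Y_i$ of $Y$, put
$$H:=-\sum_iq_i\log q_i,\qquad \Psi(q):=\inf_{s_1,\ldots,s_m>0}\Big(\mathbb E\log\sum_is_iY_i-\sum_iq_i\log s_i\Big).$$

**Theorem 3.** Let $Z$ have at least two points, and let $\mathcal H$ consist of the polynomials of degree at most $d\ge1$, restricted to $Z$.

(a) For every $\mathcal M$ and every Borel set $E$ with $0<\mu(E)<1$, we have $\Gamma\ge d\,\Lambda(\mu(E))$.

(b) If $\mathcal M=Z$ is convex and $\mu$ consists of $m\ge2$ atoms with masses $q_i$, then
$$\Gamma\le d\,\Psi(q)\le d\,\big(H+\min\{H,\log2\}\big).\tag{9}$$
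For $m=2$, we have $\Gamma=d\,\Lambda(q_1)$. If $m\ge3$, all $q_i=1/m$, and $Z$ is a simplex with $m$ vertices, then
$$d\log(2m-4)\le\Gamma\le d\log(2m).$$

(c) If $\mathcal M=Z$ is an interval, then $\Gamma\le d\kappa$ for every $\mu$. Equality holds if some event has probability $1/2$.

(d) If $\mathcal M=Z$ is the unit circle, then $\Gamma\le d\log4$ for every $\mu$. Equality holds if $\mu$ has no atoms. □

By (a), no boundary layer makes the reduction (1) lossless over this class once the noise is nondegenerate. By (b), the factor $2$ and the additive term $\log2$ implicit in (9) are both optimal: $\Lambda(q_1)/H\to2$ as $q_1\to0$ when $m=2$, and the simplex gives $\Gamma/d=H+\log2-O(1/m)$.

**Remark 1.** For a fair coin and affine jumps on an interval, the sharp factor is $e^\kappa$. Scalar systems reach only $1+\sqrt2$, by the inequality $\|g\|_\infty\|h\|_\infty\le(1+\sqrt2)^2\|gh\|_\infty$ for affine $g,h$ (Kneser, 1934). The function $\Lambda$ is the exponential rate of Kneser's constants in large degree. A large slow dimension thus plays the role of a large degree.

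**Remark 2.** Linearity in $\xi$ cannot be weakened to homogeneity and Lipschitz continuity. Let $\xi\in\mathbb R^2$, $\dot\xi=0$, $\mathcal M=Z=[-1,1]$, and let $v$ be uniform on $[-1,1]$. For $k>1$, take
$$\xi^+=g(\xi)\,(1,z-v),\qquad g(\xi)=\max\{0,\,k|\xi^{(1)}|-k^3|\xi^{(2)}|\}.$$
This jump is affine in $z$, and $\mathbb E\,g(\xi^+)\le g(\xi)/(2k)$ for each fixed $z$. Hence the original system satisfies $\mathbb E|\xi_j|\le K(2k)^{-j}|\xi_0|$ after $j$ jumps. In the reduced model, the selection $z=v$ gives $\xi_j=(k^j,0)$.

## 5. Proofs

Fix $L>1$ with $\|J(z,v)\Phi\|\le L$ for all $z$, $v$ and $\Phi\in\mathcal R$. For continuous $U:\mathbb R^n\to\mathbb R_{\ge0}$, define
$$
\begin{aligned}
\mathcal TU(\xi)&:=\max_{\Phi\in\mathcal R}\ \max_{\zeta\in\mathcal M}\int U(J(\zeta,v)\Phi\xi)\,\mu(dv),\\
\tilde{\mathcal T}U(\xi)&:=\max_{\Phi\in\mathcal R}\int\max_{z\in Z}U(J(z,v)\Phi\xi)\,\mu(dv).
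\end{aligned}
$$
Both operators are monotone and sublinear in $U$. They preserve continuity, homogeneity and subadditivity in $\xi$. Write $U_p:=|\cdot|^p$. The use of small powers to study stability in probability is classical (Khasminskii, 2012).

### 5.1 Two Lemmas

**Lemma 1.** If $r>\varrho$, there are $p\in(0,1]$ and $N$ such that
$$U:=\sum_{j=0}^{N-1}r^{-pj}\,\mathcal T^jU_p\tag{10}$$
satisfies $U_p\le U\le KU_p$ and $\mathcal TU\le r^pU$. Conversely, if $\mathcal TU\le r^pU$ for a continuous positive definite $U$, homogeneous of degree $p\in(0,1]$, then $\varrho\le r$. The same holds for $\tilde{\mathcal T}$ and $\tilde\varrho$.

*Proof.* Successive conditioning gives $\mathbb E|\xi_N|^p\le\mathcal T^NU_p(\xi_0)$ for each strictly causal strategy. Up to step $N$, the states lie in a ball on which the functions $\mathcal T^jU_p$ are uniformly continuous. Restricting the maxima to fine finite subsets therefore loses arbitrarily little, and choosing the first maximizer at each step defines a strategy. Hence $\mathcal T^NU_p(\xi_0)=\sup\mathbb E|\xi_N|^p$.

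If $r>\varrho$, choose $p$ and $N$ with $\mathcal T^NU_p\le r^{pN}U_p$. Sublinearity gives
$$\mathcal TU\le r^p\sum_{j=1}^Nr^{-pj}\mathcal T^jU_p\le r^pU.$$
Conversely, $\mathcal TU\le r^pU$ implies $\mathcal T^NU_p\le Kr^{pN}U_p$ for all $N$. The argument for $\tilde{\mathcal T}$ is identical. □

**Lemma 2.** Fix a strictly causal strategy, $\xi_0$, $N$ and $\eta>0$. For all small $\varepsilon$, system (5) has a complete random solution from $(\xi,\tau)=(\xi_0,0)$, with $z\in\mathcal M$ and zero additive terms, whose first $N$ post-jump values of $\xi$ are surely within $\eta$ of those of (7). Every anticipating strategy is realized exactly by a complete solution of (6).

*Proof.* For each of the finitely many values of $\Phi_1,\ldots,\Phi_N$, fix a generating duration and a generating signal $A(\cdot)$, extended to $[0,T_2]$. Given $\delta$, let the fast state follow the solution of Assumption 2, accelerated by $1/\varepsilon$. Suppose that $\varepsilon S\le T_2-T_1$.

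Before jump $j\le N$, apply the signal of $\Phi_j$. Choose a subinterval of $[T_1,T_2]$ of length $\varepsilon S$ that contains the duration of $\Phi_j$. Jump at a timer value in this subinterval at which $|z-\zeta_j|\le\delta$. These choices are finitely valued functions of $v_1,\ldots,v_{j-1}$, so the solution is adapted. After jump $N$, use a constant matrix in $\mathbf A$ and jump whenever $\tau=T_2$.

Since $B=0$ on $\mathcal M$, each transition matrix differs from $\Phi_j$ by at most $K\varepsilon S$. Also, $J$ is continuous in $z$ uniformly in $v$. Taking first $\delta$ and then $\varepsilon$ small proves the first claim. The second is immediate, because the value after jump $j$ in (6) need only be $\mathcal F_j$-measurable. □

### 5.2 Proof of Theorem 1

*Sufficiency.* Take $\varrho<r<1$ and $U$ from (10). For a solution of (5), let $\xi_j$ be the value of $\xi$ just after jump $j$, with $\xi_j:=0$ if this jump does not occur. On the flow interval that follows, $|\xi|\le K(|\xi_j|+b)$. Also, $|\xi_1|\le K(|\xi_0|+b)$.

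Let $j\ge1$, and suppose that this flow interval ends in the jump set, with values $(\xi^-,z^-)$. These values are $\mathcal F_j$-measurable. By Assumption 1, both $|z^-|_{\mathcal M}$ and the integral of $\|B(z)\|$ over the interval tend to zero with $\varepsilon$, uniformly over solutions. Variation of constants then gives, pathwise, some $\Phi\in\mathcal R$ and $\zeta\in\mathcal M$ with
$$|J(z^-,v)\xi^--J(\zeta,v)\Phi\xi_j|\le o(1)|\xi_j|+Kb\quad\text{for all }v.$$
The function $U$ is subadditive and comparable to $U_p$. So there are $\lambda\in(0,1)$ and $\varepsilon^*\le1$ such that, for $\varepsilon<\varepsilon^*$,
$$\mathbb E[U(\xi_{j+1})\mid\mathcal F_j]\le\lambda U(\xi_j)+Kb^p.\tag{11}$$

For $b=0$, summation yields
$$\mathbb E\sup_{j\ge k}\sup_t|\xi(t,j)|^p\le K\lambda^k|\xi_0|^p.$$
Every time domain satisfies $(j-1)T_1\le t\le(j+1)T_2$, and $z$ is a boundary layer solution in the time $t/\varepsilon\ge t$. Markov's inequality and Assumption 1 give (C1)–(C3), uniformly in $\varepsilon$.

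For $b\ge0$, choose $R_0>0$ with $Kb^p\le\frac{1-\lambda}2R_0^p$, where $K$ is the constant in (11). Let $I_j$ be the indicator of $\{|\xi_1|,\ldots,|\xi_j|\ge R_0\}$. Then
$$\mathbb E[U(\xi_{j+1})I_{j+1}]\le\tfrac{1+\lambda}2\,\mathbb E[U(\xi_j)I_j].$$
Thus $\mathbb P(I_j=1)$ decays geometrically, uniformly over $\varepsilon<\varepsilon^*$ and bounded initial states. Every bounded open set containing $R_0\mathbb B\times[0,T_2]\times Z$ is therefore $\varepsilon$-uniformly UGR.

*Necessity in (a).* From now on, $\xi_j$ denotes the sequence (7). Let $\omega(s)$ be the supremum of $\mathbb P(\sup_j|\xi_j|>s)$ over strictly causal strategies and $|\xi_0|\le1$. By (C2) and Lemma 2, $\omega(R)\le1/2$ for some $R\ge1$.

At the first index where $|\xi_j|>R$, we have $|\xi_j|\le LR$. Freezing $v_1,\ldots,v_j$ leaves a strictly causal strategy. Hence $\omega(LRs)\le\omega(s)/2$ for $s\ge1$, and so $\omega((LR)^k)\le2^{-k}$. Choose $p\in(0,1]$ with $(LR)^{2p}<2$. Then $\mathbb E\sup_j|\xi_j|^{2p}\le K$ for all strategies.

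By (C3) and Lemma 2, for each $\eta>0$ there is $N$ such that $\mathbb P(|\xi_N|>\eta)\le\eta$ for all strategies. The Cauchy–Schwarz inequality gives $\mathbb E|\xi_N|^p\le\eta^p+\sqrt{K\eta}$. This is less than $1$ for small $\eta$, so $\varrho<1$.

*Necessity in (b).* Suppose that an $\varepsilon$-uniformly UGR set lies in $\{|\xi|<R_0\}$. Along the solutions of Lemma 2, one flow interval reduces $|\xi|$ by at most a fixed factor $K$. If $|\xi_0|=2KR_0$, such a solution can hit the set only after a jump that leaves $|\xi|<|\xi_0|/2$. By Lemma 2 and homogeneity, for each $\eta>0$ there is an integer $M$ such that
$$\mathbb P\Big(\min_{1\le j\le M}|\xi_j|\ge|\xi_0|\Big)\le\eta\tag{12}$$
for all strictly causal strategies and all $\xi_0\ne0$.

We now use a counting argument of the kind behind Pliss's lemma. Let $X$ be the number of $j\in\{0,\ldots,N-1\}$ such that $0<|\xi_j|\le|\xi_k|$ for all $k\in(j,N]$. Applying (12) conditionally gives $\mathbb EX\le\eta N+M$.

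Let $|\xi_0|=1$. The sequence $\min_{j\le k\le N}|\xi_k|$ starts at a value at most $1$ and ends at $|\xi_N|$. It increases only at the counted indices, each time by a factor at most $L$. Thus $|\xi_N|\le L^X$. By convexity,
$$\mathbb E|\xi_N|^p\le1+(L^{pN}-1)(\eta+M/N).$$
Letting $p\to0$ gives $\varrho\le L^{\eta+M/N}$. Letting $N\to\infty$ and then $\eta\to0$ gives $\varrho\le1$.

*Part (c).* For (6), inequality (11) follows from $\tilde{\mathcal T}U\le r^pU$, with no $o(1)$ term. Both necessity arguments apply to anticipating strategies by the last statement of Lemma 2. □

### 5.3 Proof of Theorem 2

*Part (a).* The first inequality is clear. For the second, take $r>\varrho$ and $U$ from (10). We show that a small power of $U$ is a Foster function for the anticipating model, at any rate above $e^\Gamma r$.

**Step 1: the definition of $c$ transfers to $U$.** Suppose that $c(z,\sigma)<\infty$. We claim that
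$$U(h(z))\le e^{p\,c(z,\sigma)}\int U(h(\zeta))\,\sigma(d\zeta)\qquad\text{for all }h\in\mathcal H^n.\tag{13}$$
First consider $U_p$ in place of $U$. We may assume $h(z)\neq0$. The function $g:=\langle h(z),h(\cdot)\rangle/|h(z)|$ lies in $\mathcal H$, with $g(z)=|h(z)|$ and $|g|\le|h|$. By Jensen's inequality,
$$\int|h|^p\,d\sigma\ge\exp\Big(p\int\log|g|\,d\sigma\Big)\ge e^{-p\,c(z,\sigma)}|h(z)|^p.$$
Property (13) is preserved by precomposition with a constant matrix, since such a matrix maps $\mathcal H^n$ into itself. It is also preserved by nonnegative combinations, integrals and maxima. Hence $\mathcal T$ preserves it, and it holds for (10).

**Step 2: a logarithmic drift bound.** Let $u$ belong to the compact set $\Sigma:=\{\Phi\xi:\Phi\in\mathcal R,\ U(\xi)=1\}$, and put
$$f_u(v):=\max_{z\in Z}U(J(z,v)u).$$
Fix $\delta>0$. The set $\{h\in\mathcal H^n:\max_ZU\circ h=1\}$ is compact, so the corresponding functions $U\circ h$ are equicontinuous. By homogeneity, there is a finite subset of $Z$ on which every $U\circ h$ reaches at least $e^{-\delta}$ times its maximum. We thus obtain a partition $\{E_i\}$ as in (8) and points $z_i$ with
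$$f_u(v)\le e^\delta\,U(J(z_i,v)u)\quad\text{for }\mu\text{-almost every }v\in E_i.$$

Choose $\sigma$ with $\sum_i\mu(E_i)c(z_i,\sigma)\le\Gamma+\delta$. Apply (13) to $h=J(\cdot,v)u$, and then Jensen's inequality in $v$:
$$\int\log f_u\,d\mu\le\delta+p(\Gamma+\delta)+\log\iint U(J(\zeta,v)u)\,\mu(dv)\,\sigma(d\zeta).$$
The measure $\sigma$ does not depend on $v$, and $\mathcal TU\le r^pU$. So the double integral is at most $r^p$. Letting $\delta\to0$ gives
$$\exp\int\log f_u\,d\mu\le(e^\Gamma r)^p.$$

**Step 3: return to moments.** Let $r_1>e^\Gamma r$. The functions $u\mapsto(\int f_u^s\,d\mu)^{1/s}$ are continuous. As $s\downarrow0$, they decrease to $\exp\int\log f_u\,d\mu$. The open sets on which they are below $r_1^p$ therefore increase and cover $\Sigma$. By compactness, one value $s\in(0,1]$ works on all of $\Sigma$. By homogeneity,
$$\tilde{\mathcal T}(U^s)\le r_1^{ps}\,U^s.$$
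Lemma 1 gives $\tilde\varrho\le r_1$. Let $r_1\downarrow e^\Gamma r$ and $r\downarrow\varrho$.

*Part (b).* We build a system that accumulates several scalar products in parallel. Later inputs then decide which product survives.

**Step 1: a mixture that is small on all of $\mathcal M$.** Fix $\gamma<\gamma'<\Gamma$. Choose $\{E_i\}$ and $\{z_i\}$ for which the infimum in (8) exceeds $\gamma'$. Put $q_i:=\mu(E_i)$, and let $i(v)$ be the index with $v\in E_{i(v)}$.

For each $\sigma$ there are $h_i\in\mathcal H$ with $h_i(z_i)=1$ and $\sum_iq_i\int\log|h_i|\,d\sigma<-\gamma'$. By monotone convergence, for some $\delta>0$ the continuous function
$$f:=\sum_iq_i\log(|h_i|+\delta)$$
satisfies $\int f\,d\sigma<-\gamma'$. This condition on $\sigma$ is weakly open, and $\mathcal P(\mathcal M)$ is compact. So finitely many such functions $f_k$ satisfy
$$\max_\sigma\min_k\int f_k\,d\sigma<-\gamma'.$$
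We may use the smallest $\delta$ in all of them. The vectors $(\int f_k\,d\sigma)_k$ form a compact convex set. The finite-dimensional minimax theorem thus gives probability weights $a_k$ with $\max_{\mathcal M}\sum_ka_kf_k<-\gamma'$. This inequality persists under small changes of the weights.

Choose a Borel set $E$ with $0<\mu(E)<1$. For $\beta\in\{0,1\}^\ell$, let $w_\beta$ be the probability that $(\mathbb I_E(v_1),\ldots,\mathbb I_E(v_\ell))=\beta$. As $\ell\to\infty$, $\max_\beta w_\beta\to0$. For large $\ell$, the words $\beta$ can therefore be divided into groups with masses arbitrarily close to the $a_k$. We obtain $h_{\beta,i}\in\mathcal H$ such that
$$h_{\beta,i}(z_i)=1,\qquad\sum_{\beta,i}w_\beta\,q_i\log\big(|h_{\beta,i}(\zeta)|+\delta\big)<-\gamma'\quad\text{for all }\zeta\in\mathcal M.\tag{14}$$

**Step 2: the jump matrices.** Choose $N$ with $N\gamma'/(N+\ell)>\gamma$. Let $\mathbb R^n$ be the orthogonal sum of $N+\ell$ blocks, each with coordinates indexed by $\{0,1\}^\ell$. The matrix $J(z,v)$ maps block $s$ to block $s+1$, cyclically. It sends $u$ to $u^+$, where
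$$
u^+_\beta=\begin{cases}h_{\beta,i(v)}(z)\,u_\beta,&1\le s\le N,\\[2pt] u_{\beta'},&s=N+k,\ 1\le k\le\ell,\end{cases}
$$
and $\beta'$ is $\beta$ with its $k$th bit replaced by $\mathbb I_E(v)$. This $J$ has the form required in Section 3.

Let $\mathbf 1$ be the all-ones vector of a block. Number the inputs from the start of a cycle, and put $\beta^*:=(\mathbb I_E(v_{N+1}),\ldots,\mathbb I_E(v_{N+\ell}))$. One cycle maps a vector $u$ in block $1$ to
$$u_{\beta^*}\prod_{s=1}^Nh_{\beta^*,i(v_s)}(\zeta_s)\ \mathbf 1.\tag{15}$$

**Step 3: the two rates.** The anticipating strategy $\zeta_j=z_{i(v_j)}$ carries $\mathbf 1$ unchanged from block to block. Its norm is therefore constant.

For a strictly causal strategy, the product in (15) has modulus at most $e^X$, where
$$X:=\sum_{s=1}^N\log\big(|h_{\beta^*,i(v_s)}(\zeta_s)|+\delta\big)$$
is uniformly bounded. The variables $v_s$ and $\beta^*$ are independent of each other and of all inputs preceding $v_s$, and those inputs determine $\zeta_s$. By (14), the conditional mean of $X$ given the inputs before the cycle is at most $-N\gamma'$. The conditional mean of $e^{pX}$ is then at most $1-pN\gamma'+Kp^2$.

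A vector starting in any one block becomes a multiple of $\mathbf 1$ in block $1$ after a deterministic number of jumps, at most $2(N+\ell)$. Summing over the blocks and using subadditivity of $U_p$, we obtain for small $p$
$$\mathbb E|\xi_j|^p\le K\,(1-pN\gamma'+Kp^2)^{j/(N+\ell)}\,|\xi_0|^p.$$
Letting $j\to\infty$ and then $p\to0$ gives $\log\varrho\le-N\gamma'/(N+\ell)<-\gamma$. The matrix $e^\gamma J$ has all the required properties. □

*Proof of Corollary 1.* By Theorem 1, the hypotheses give $\varrho<1$ in (a) and $\varrho\le1$ in (b). In both cases Theorem 2(a) gives $e^{-\gamma}\tilde\varrho<1$, and Theorem 1(c) applies. For the last claim, use Theorem 2(b) with a number strictly between $\gamma$ and $\Gamma$. Then $\varrho<1<e^{-\gamma}\tilde\varrho$. □

### 5.4 Proof of Theorem 3

*Part (a).* Put $q:=\mu(E)$. Choose an affine $g$ and $z_1,z_2\in Z$ with $g(Z)\subset[0,4]$, $g(z_1)=0$ and $g(z_2)=4$. For $u\in(0,1)$, let $h_u:=(g-2-2\cos\pi u)^d$. By (2), $\int_0^1\log|h_u|\,du=0$ at every point of $Z$.

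Test $c(z_1,\sigma)$ with $h_u$ for $u<q$, and $c(z_2,\sigma)$ with $h_u$ for $u>q$. Integration in $u$ gives, for every $\sigma$,
$$
\begin{aligned}
q\,c(z_1,\sigma)+(1-q)\,c(z_2,\sigma)&\ge\int_0^q\log|h_u(z_1)|\,du+\int_q^1\log|h_u(z_2)|\,du\\
&=d\int_0^q\log\frac{1+\cos\pi u}{1-\cos\pi u}\,du=d\,\Lambda(q).
\end{aligned}
$$

*Part (b), first inequality.* A choice of partition and points in (8) assigns a point $z_i\in Z$ to each atom, possibly with repetitions. Given $s_1,\ldots,s_m>0$, let $\sigma$ be the law of
$$\frac{\sum_js_jY_jz_j}{\sum_js_jY_j}\in Z.$$
Let $h$ be a real or complex polynomial of degree at most $d$, with $h(z_i)\ne0$. Then
$$P(S):=\Big(\sum_jS_j\Big)^d\,h\Big(\frac{\sum_jS_jz_j}{\sum_jS_j}\Big)$$
is a homogeneous polynomial of degree $d$ in which $S_i^d$ has coefficient $h(z_i)$. With the other $Y_j$ fixed, there are complex numbers $a_k$ such that
$$P(s_1Y_1,\ldots,s_mY_m)=h(z_i)\,s_i^d\prod_{k=1}^d(Y_i-a_k).$$
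By (2), the mean of $\log|P|$ is at least $\log|h(z_i)|+d\log s_i$. Therefore
$$\log|h(z_i)|-\int\log|h|\,d\sigma\le d\Big(\mathbb E\log\sum_js_jY_j-\log s_i\Big).\tag{16}$$
Take the supremum over $h$, average with the weights $q_i$, and minimize over $s$. This gives $\Gamma\le d\,\Psi(q)$.

*Second inequality.* The choice $s_i=q_i$, with Jensen's inequality and $\mathbb EY=2$, gives $\Psi\le H+\log2$. It remains to show that $\Psi\le2H$ when $H<\log2$. In that case some mass, say $q_1$, exceeds $1/2$. Put $\bar q:=1-q_1<q_1$ and $s_i:=q_i^2$. Jensen's inequality in $Y_2,\ldots,Y_m$ and (4) give
$$\mathbb E\log\sum_iq_i^2Y_i\le\mathbb E\log(q_1^2Y_1+2\bar q^2)=2\log\frac{\sqrt2\,\bar q+\sqrt{4q_1^2+2\bar q^2}}2\le0.$$
The last step uses $\sqrt{4q_1^2+2\bar q^2}\le2q_1+\bar q/2$ and $\sqrt2+1/2<2$. Since $-\sum_iq_i\log s_i=2H$, the claim follows.

*Two atoms.* Let $\phi(s):=\mathbb E\log(sY_1+Y_2)$, so that $\phi(0)=0$. Differentiating (4) and writing $Y_1=4\cos^2t$, we get
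$$s\phi'(s)=\mathbb E\sqrt{\frac{sY_1}{sY_1+4}}=\frac2\pi\int_0^{\pi/2}\frac{\sqrt s\,\cos t}{\sqrt{1+s\cos^2t}}\,dt=\frac2\pi\arctan\sqrt s.$$
With $s(u):=\tan^2(\pi u/2)$, this says that $\phi(s(q_1))=\int_0^{q_1}u\,d\log s(u)$. Integration by parts yields
$$\Psi(q)\le\phi(s(q_1))-q_1\log s(q_1)=-\int_0^{q_1}\log s(u)\,du=\Lambda(q_1).$$
Together with (a), this proves $\Gamma=d\,\Lambda(q_1)$. It also shows that $\phi(1)=\kappa$.

*The simplex.* Let $z_i$ be the vertices and $t_i$ the barycentric coordinates. Test $c(z_i,\sigma)$ with $h=(2mt_i-Y)^d$, for which $|h(z_i)|\ge(2m-4)^d$. Average over $\theta$ with the probability weight $1-\cos\theta$. By (3),
$$c(z_i,\sigma)\ge d\log(2m-4)-d\int(mt_i-1)\,d\sigma.$$
The integrals sum to zero over $i$, so $\Gamma\ge d\log(2m-4)$. The upper bound is (9).

*Part (c).* Construct $\sigma$ as above from the two endpoints, with $s_1=s_2=1$. The modulus of a complex affine function $g\neq0$ is largest at an endpoint. So (16) with $d=1$ gives
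$$\log\max_Z|g|-\int\log|g|\,d\sigma\le\phi(1)=\kappa.$$
Factoring $h$ over $\mathbb C$ yields $c(z,\sigma)\le d\kappa$ for all $z$. The equality case follows from (a).

*Part (d).* Let $\sigma$ be uniform. On the circle, $|h|=|P|$ for a complex polynomial $P$ of degree at most $2d$. Each factor $z-a$ has maximum modulus $1+|a|$ and geometric mean $\max\{1,|a|\}$, as in Mahler (1960). Hence $c(z,\sigma)\le2d\log2$.

If $\mu$ has no atoms, take a partition into $m\ge2$ events of equal probability. Let $z_i$ be the midpoints of $m$ equal arcs. Test $c(z_i,\sigma)$ with $h=(1+\langle z,u\rangle)^d$, and average over $u$ in the $i$th arc. For each $z$, the mean of $\log(1+\langle z,u\rangle)$ over the whole circle is $-\log2$, by (2). Thus, for every $\sigma$,
$$\frac1m\sum_ic(z_i,\sigma)\ge d\log\Big(1+\cos\frac\pi m\Big)+d\log2.$$
Let $m\to\infty$. □

## 6. Conclusions

Taking the union of a random jump map over the fast state gives that state one step of foresight. For the systems (5) under Assumptions 1 and 2, the reduction inflates the growth rate by at most $e^\Gamma$. For nondegenerate noise, no smaller factor works in all slow dimensions. The loss disappears when the maximum over the fast state is taken on the quasi-steady-state set and outside the expectation.

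Several questions remain open. Formula (8) is exact, but on convex domains with three or more noise values we have in general only bounded it. Recurrence is left undecided at $\varrho=1$. Fast dynamics that depend on the slow state are not covered.
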